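# Worst-Case Transients of Washout-Filtered Unit Vector Extremum Seeking Are Exponential in the Dimension for Every Choice of Dither Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how far the settling-time estimates for unit vector extremum seeking can be improved. We consider quadratic maps with $n$ inputs and condition number at most $\kappa$, one sinusoid per input, equal amplitudes, a scalar gain, and a washout filter but no low-pass filter. For small and fast dither, the gradient-based loop follows steepest descent in a non-Euclidean norm generated by the dither. For **every** choice of distinct frequencies, we construct a map on which its normalized settling time and its overshoot are at least $c\min\{e^{cn},\kappa^c\}$, where $c>0$ is a small absolute constant. The Euclidean unit vector flow, used until now as the average system, has no overshoot and normalized settling time at most $\sqrt n$. Upper bounds show that the worst case is indeed exponential in $n$ and, for frequencies with distinct pairwise sums, polynomial in $\kappa$ with exponent at most $1/4$. The Newton-based loop depends more strongly on the Hessian: with two inputs and the exact inverse Hessian, it can need time of order $\kappa/\ln\kappa$.

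**Keywords:** extremum seeking, unit vector control, sliding modes, settling time, lower bounds

## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map toward its optimizer using only output measurements. The classical scheme adds a sinusoid to each input, demodulates the output and integrates the result [1]. Its speed depends on the unknown Hessian. The Newton-based scheme of [2] removes this dependence by means of a Riccati filter.

Luo, Rodrigues, Oliveira and Krstic [3] replace the proportional action in both schemes by a unit vector law; see also [4] and the survey [5]. For a scalar gain $k$ and initial error $x_0$, their settling-time bounds are $\kappa|x_0|/k$ for the gradient law and $|x_0|/k$ for the Newton law. They average the gradient estimate first and normalize it afterwards, which turns the gradient law into a Euclidean gradient flow at constant speed. Gupta, Balakrishnan and Ramdas [6] showed that the worst-case length of this flow on quadratics is of order $\min\{\sqrt n,\sqrt{\log\kappa}\}|x_0|$. This suggests that the factor $\kappa$ in [3] could be reduced to $\sqrt{\log\kappa}$.

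However, normalization and averaging do not commute, as is familiar from dithered relays [7]. The correct average is steepest descent in a norm determined by the dither. For such flows, the literature bounds the settling time above through a coercivity constant [8, 9] and below by a dual norm [10]. The distance to the minimizer also need not be monotone in non-Euclidean geometry [11]. These results leave open how slow the flow can be in the norm prescribed by a dither, which may be within a constant factor of Euclidean in every dimension.

In this context, we prove the following for the washout-filtered loop with equal amplitudes and a scalar gain.

- No choice of frequencies gives the gradient law a settling-time or overshoot bound that is polynomial in $n$ and $\log\kappa$. Both quantities can be exponential in $\min\{n,\ln\kappa\}$ (Theorem 1, the main result).
- This order is correct up to the constant in the exponent when the frequencies have distinct pairwise sums (Theorem 2).
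- The Newton law is not Hessian-independent, even with a perfect inverse-Hessian estimate (Theorem 3).

The construction uses geometrically separated eigenvalues, as in [6], to make the flow eliminate one direction at a time. The resulting growth resembles Wilkinson's example for Gaussian elimination [12]. The new step is to produce this growth in the given norm, by amplifying the failure of Bussgang's Gaussian identity [13] for sinusoids. We pass to arbitrary frequencies by a Riesz-product transference argument in the spirit of Meyer [14].

## 2 Gradient-based Unit Vector Extremum Seeking Control

Consider the static map
$$
y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H=H^\top>0,
$$
with condition number $\kappa(H)$. The input and the demodulation signal are
$$
\theta=\hat\theta+a\,s(\omega t),\qquad M(t)=\frac2a\,s(\omega t),\qquad s(\tau)=[\sin\omega_1'\tau,\dots,\sin\omega_n'\tau]^\top .
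$$

**Assumption 1.** The $\omega_i'$ are distinct positive integers, all channels have the same amplitude $a>0$, and the gain is $-kI$ with $k>0$.

Rational frequencies become integers after rescaling $\omega$, so every frequency set admitted in [3] is covered. We write $x=\hat\theta-\theta^*$, $|\cdot|$ for the Euclidean norm, and $\langle\cdot\rangle$ for the mean over $\tau\in[0,2\pi]$. Put $\hat s=s/|s|$, with $\hat s=0$ at the isolated zeros of $s$.

### 2.1 Control Law and Closed-loop System

The law analyzed in [3] is $\dot x=-k\hat G/|\hat G|$ with $\hat G=My$. Since $y$ is a scalar, it reads $\dot x=-k\,\mathrm{sgn}(y)\hat s(\omega t)$. If $Q^*>0$, the sign never changes. As $\hat s$ is odd and periodic, $x$ is then periodic and does not converge.

We therefore remove the output offset with the standard washout filter [1], taking $\hat G=M(y-\eta)$:
$$
\dot x\in-k\,\mathrm{Sgn}(y-\eta)\,\hat s(\omega t),\qquad \dot\eta=\omega_h(y-\eta). \tag{1}
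$$
Here $\mathrm{Sgn}(0)=[-1,1]$. The simulation parameters of [3] also list a low-pass cutoff, which does not enter its analysis. Low-pass filtering before normalization gives a different loop, not treated here.

### 2.2 Average Closed-loop System

Define a norm and its dual ball by
$$
h(g)=\langle|g^\top\hat s|\rangle,\qquad Z=\{p:\ g^\top p\le h(g)\ \text{for all }g\}.
$$
Let $\|\cdot\|_Z$ be the norm with unit ball $Z$. The subdifferential of $h$ is $\partial h(g)=\{p\in Z:\ g^\top p=h(g)\}$. The inclusion
$$
\dot x\in-k\,\partial h(Hx),\qquad x(0)=x_0, \tag{2}
$$
is a convex gradient flow in the inner product defined by $H$, so it has a unique solution [15].

**Proposition 1.** *Fix the map, $x_0$ and $\eta(0)$. Under Assumption 1, solutions of (1) converge to the solution of (2), uniformly on bounded intervals, as*
$$
a\to0,\qquad a\omega_h\to\infty,\qquad \omega/\omega_h\to\infty. \tag{3}
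$$

*Proof.* Since $|\dot x|\le k$, the functions $x$ and $g=Hx$ are uniformly bounded and Lipschitz on a fixed interval. Put $e=(\eta-Q(\hat\theta))/a$ and $\Delta=\frac a2s^\top Hs-e$. Then $y-\eta=a(g^\top s+\Delta)$ and
$$
\dot e=-\omega_he+\omega_h\big(g^\top s+\tfrac a2s^\top Hs\big)-g^\top\dot x/a .
$$
Variation of constants, with one integration by parts in the term $g^\top s$, gives
$$
|\Delta(t)|=O\Big(\frac{\exp(-\omega_ht)}{a}+\frac{\omega_h}{\omega}+a+\frac1{a\omega_h}\Big).
$$
Thus $\Delta\to0$ uniformly away from $t=0$. For every vector $v$,
$$
v^\top\dot x\le k|v^\top\hat s|,\qquad \tfrac{d}{dt}\tfrac12x^\top Hx\le-k|g^\top\hat s|+2k\min\{|g|,|\Delta|/|s|\}.
$$
Integrate both inequalities over any subinterval and pass to a uniformly convergent subsequence. The integral of the last term tends to zero. The limit therefore satisfies $-\dot x\in kZ$ and $-(Hx)^\top\dot x\ge kh(Hx)$ almost everywhere, which is (2). Uniqueness gives convergence of the whole family. $\square$

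The local model of [3] discards the term quadratic in $x$. For $Q^*=0$ it corresponds to $e\equiv0$ above, so it has the same limit (2).

It is convenient to put $X=\sqrt2\,s$, whose components are orthonormal, and $\bar h=\sqrt n\,h$, $\bar Z=\sqrt n\,Z$.

**Lemma 1.** *Under Assumption 1,*
$$
\big|\bar h(g)-\langle|g^\top X|\rangle\big|\le\frac{3|g|}{\sqrt n},\qquad \frac{|g|}{2\sqrt n}\le\bar h(g)\le4|g|. \tag{4}
$$
*If the sums $\omega_i'+\omega_j'$, $i\le j$, are distinct, then also $\bar h(g)\ge|g|/4$.*

*Proof.* Let $|g|=1$. The function $|X|^2=n-\sum_i\cos2\omega_i'\tau$ has variance $n/2$. We bound the mean of $|g^\top X|\,\big|\sqrt n/|X|-1\big|$. Where $|X|^2\ge n/2$, the second factor is at most $\big||X|^2-n\big|/n$, so this set contributes at most $1/\sqrt n$ by Cauchy–Schwarz. The complement has measure at most $2/n$ by Chebyshev's inequality, and the product is at most $\sqrt n$ there. This proves the first estimate and $\bar h(g)\le4$.

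Next, $h(g)\ge\langle(g^\top s)^2\rangle/n=1/(2n)$. If the sums are distinct, then $\langle(g^\top s)^4\rangle\le\langle|\sum_jg_je^{\mathrm i\omega_j'\tau}|^4\rangle\le2$. Hölder's inequality gives $\bar h(g)\ge\langle|g^\top s|\rangle\ge1/4$. $\square$

### 2.3 A One-sided Correlation Sequence

Let $\xi_j$ and $\gamma_j$, $j\in\mathbb Z$, be independent random variables. Each $\xi_j$ is distributed as $\xi=\sqrt2\sin\vartheta$ with $\vartheta$ uniform, and each $\gamma_j$ is standard Gaussian. They will model a single dither channel and a normalized sum of many channels.

**Lemma 2.** *There are $b\ge1$ and real coefficients $\phi_j,\psi_j$, with $\psi\ne0$, such that*
$$
W_r=\sum_{|j|\le b}(\phi_j\xi_{r+j}+\psi_j\gamma_{r+j}),\qquad \rho_l=\mathbb E[W_l\,\mathrm{sgn}\,W_0]
$$
*satisfy*
$$
\rho_l=0\ \text{ for } l\notin[0,2b],\qquad |\rho_l|\le\rho_0=1,\qquad \sum_l\rho_l<0. \tag{5}
$$

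For jointly Gaussian variables this would be impossible, because $\rho_l$ would be proportional to the symmetric autocorrelation [13].

*Proof.* Let $F(w)=\mathbb E\,\mathrm{sgn}(w+\gamma_0)$, so that $F'(w)=\sqrt{2/\pi}\,e^{-w^2/2}$. Integration by parts in $\vartheta$ gives $\mathbb E[\xi F(\xi)]=\mathbb E[(2-\xi^2)F'(\xi)]$. Hence
$$
\alpha:=\frac{\mathbb E[\xi F(\xi)]}{\mathbb EF'(\xi)}-1=\frac{\mathbb E[(1-\xi^2)(F'(\xi)-F'(1))]}{\mathbb EF'(\xi)}\in(0,1).
$$

Identify a finite real sequence $f$ with $f(\zeta)=\sum_jf_j\zeta^j$ on $|\zeta|=1$. Write $\bar f(\zeta)=f(1/\zeta)$ and $\|f\|_1=\sum_j|f_j|$. All limits below are as $b\to\infty$. Let
$$
P(\zeta)=\Big(\sum_{j=1}^b\frac1j\Big)^{-1}\sum_{j=1}^b\frac{\zeta^j}{j}=u+\mathrm iv .
$$
The partial sums of $\sum\sin(j\tau)/j$ are uniformly bounded, and those of $\sum\cos(j\tau)/j$ are uniformly bounded below [16]. Thus $v=o(1)$ and $-o(1)\le u\le1$ uniformly. Put $q=2+\alpha+\alpha^2/8$ and define
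$$
A=2+\alpha-qP,\qquad \chi=1-(1+\alpha/2)u,\qquad \bar\phi=\chi-\mathrm i(q/\alpha)v .
$$
The coefficients of $\phi$ are real, and
$$
\phi_0=1,\qquad \|\phi\|_1=O(1),\qquad \sum_{j\ne0}\phi_j^2=o(1),\qquad A(1)=-\alpha^2/8.
$$

The polynomial
$$
\Psi^0:=A-\bar\phi\phi-\alpha\bar\phi=\big[2+\alpha-qu-\chi^2-\alpha\chi\big]-(qv/\alpha)^2
$$
is real on the circle, so its coefficients are symmetric. The bracket is concave in $u$, equals $1$ at $u=0$, and equals $\alpha^2/8$ at $u=1$. Therefore $\Psi^0\ge\alpha^2/8-o(1)$. Its constant coefficient is $2-\sum_j\phi_j^2=1-o(1)$.

Let $Y=\sum_j\phi_j\xi_j$, $\beta=\mathbb EF'(Y)$ and $d_j=\mathbb E[\xi_jF(Y)]$. Since $Y\to\xi_0$ in $L^2$, we have $\beta\to\mathbb EF'(\xi)>0$ and $d_0/\beta\to1+\alpha$. For $j\ne0$, Taylor expansion in $\phi_j\xi_j$ gives $d_j=\beta\phi_j+O(\phi_j^2)$. Consequently
$$
d=\beta(\phi+\alpha+e),\qquad\|e\|_1=o(1).
$$

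Define $\Psi$ to have symmetric coefficients, constant coefficient $1$, and the same coefficients of negative powers as
$$
-\bar\phi d/\beta=\Psi^0-A-\bar\phi e.
$$
Since $A$ has no negative powers, $\|\Psi-\Psi^0\|_1=o(1)$. For large $b$ we get $\Psi>0$. The Fejér–Riesz theorem then gives $\Psi=\bar\psi\psi$ with $\psi$ real and supported on $|j|\le b$. In particular, $\sum_j\psi_j^2=1$.

The Gaussian part of $W_0$ now has variance one. Hence $\mathbb E[\xi_j\,\mathrm{sgn}\,W_0]=d_j$ and $\mathbb E[\gamma_j\,\mathrm{sgn}\,W_0]=\beta\psi_j$, and so
$$
\sum_l\rho_l\zeta^l=\bar\phi d+\beta\Psi=\beta\big(A+\bar\phi e+\Psi-\Psi^0\big).
$$
By the choice of $\Psi$, this polynomial has no negative powers. Its degree is at most $2b$, and its value at $\zeta=1$ is $\beta(-\alpha^2/8+o(1))$. Fix $b$ large enough that this value is negative. Finally, $|\rho_l|\le\mathbb E|W_0|=\rho_0$, and dividing $\phi$ and $\psi$ by $\rho_0$ gives (5). $\square$

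From now on $b,\phi,\psi$ are fixed. Constants that depend only on them are called absolute.

### 2.4 Transfer to Arbitrary Frequencies

**Lemma 3.** *For every integer $B\ge1$ and $\delta\in(0,1/2)$ there is $C_1$ with the following property. If $m\ge1$, $n\ge C_1m$ and Assumption 1 holds, there are $g_r\in\mathbb R^n$ and $p_r\in\bar Z$, for $-2b<r\le m$, such that $|g_r|$ is an absolute constant and, for indices in this range,*
$$
g_i^\top p_r=(1-\delta)\rho_{i-r}, \tag{6}
$$
$$
\bar h(g_r+\lambda g_{r+l})\le(1+\delta)\,\mathbb E|W_0+\lambda W_l|\qquad(\lambda\in\mathbb R,\ 0\le l\le B). \tag{7}
$$

*Proof.* Call the integers $-3b<j\le m+b$ *sites*. A *window* is a set of at most $B+2b+1$ consecutive sites. For a coefficient vector $v=(v_j,v_j')_j$, put $W(v)=\sum_j(v_j\xi_j+v_j'\gamma_j)$, and let $v_J$ be the restriction of $v$ to a window $J$. We construct a linear Euclidean isometry $\iota$ into $\mathbb R^n$ such that, for all $v$ and $J$,
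$$
\bar h(\iota v)\ge(1-\delta)\mathbb E|W(v_J)|,\qquad \bar h(\iota v_J)\le(1+\delta)\mathbb E|W(v_J)|. \tag{8}
$$

First replace each $\gamma_j$ by $N^{-1/2}$ times a sum of $N$ independent copies of $\xi$, and call the result $W_N(v)$. The central limit theorem and bounded second moments give $\mathbb E|W_N(v_J)|\to\mathbb E|W(v_J)|$. Pointwise convergence of norms in a fixed dimension is uniform on the sphere. We may thus fix $N$ so that their ratio lies within $1\pm\delta/5$.

There are now $I=(m+4b)(N+1)$ independent sinusoids, which we number site by site. A window occupies at most $L=(B+2b+1)(N+1)$ consecutive positions. Fix an integer $\ell$ with $\ell/(\ell+1)\ge1-\delta/5$.

We select $\nu_1,\dots,\nu_I$ among the $\omega_i'$ so that every relation
$$
\sum_{i\in J'}c_i\nu_i+c'\nu_j=0 \tag{9}
$$
is trivial, meaning that each position has total coefficient zero. Here $J'$ consists of at most $L$ consecutive positions, $j$ is any position, and the integers satisfy $|c_i|\le\ell$ and $|c'|\le1$. Select the frequencies one at a time. Each new position has a nonzero total coefficient in at most $6I(2\ell+1)^L$ such relations with earlier positions, and each relation excludes at most one value. The selection therefore succeeds if $C_1$ is large. The selected frequencies are distinct, by (9).

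Let $\iota$ place the coefficients of $W_N(v)$ on the selected channels. Let $\mathcal K\ge0$ be the Fejér kernel of degree $\ell$ and mean one. If $J'$ is the set of positions of a window $J$, put
$$
\Pi(\tau,\vartheta)=\prod_{i\in J'}\mathcal K(\nu_i\tau-\vartheta_i).
$$
This function has mean one in $\vartheta$ and, by (9), mean one in $\tau$. Realize the $i$-th sinusoid of $W_N$ as $\sqrt2\sin\vartheta_i$. Expanding $\Pi$, and using (9) for the first identity, gives
$$
\big\langle\Pi\,(\iota v)^\top X\big\rangle=\frac{\ell}{\ell+1}W_N(v_J),\qquad \mathbb E\big[\Pi\,W_N(v_J)\big]=\frac{\ell}{\ell+1}(\iota v_J)^\top X .
$$
Take absolute values and average over the remaining variable:
$$
\langle|(\iota v)^\top X|\rangle\ge\frac{\ell}{\ell+1}\mathbb E|W_N(v_J)|,\qquad \langle|(\iota v_J)^\top X|\rangle\le\frac{\ell+1}{\ell}\mathbb E|W_N(v_J)|.
$$
If $g$ is supported on the selected channels, then $|g|^2=\langle(g^\top X)^2\rangle\le\sqrt{2I}\,|g|\,\langle|g^\top X|\rangle$. By (4), the ratio $\bar h(g)/\langle|g^\top X|\rangle$ lies within $1\pm3\sqrt{2I/n}$, hence within $1\pm\delta/5$ for large $C_1$. This proves (8).

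Let $g_r$ be the image under $\iota$ of the coefficient vector of $W_r$. Then (7) follows from (8). The functional
$$
\iota v\longmapsto(1-\delta)\,\mathbb E[W(v)\,\mathrm{sgn}\,W_r]
$$
depends only on the sites $r-b,\dots,r+b$, so (8) bounds it by $\bar h(\iota v)$. By the Hahn–Banach theorem it is represented by some $p_r\in\bar Z$, which satisfies (6). $\square$

### 2.5 Settling-Time Analysis

Let $T$ be the time at which the solution of (2) reaches the origin. All velocities lie in $kZ$, so $T\ge\|x_0\|_Z/k$. We measure $T$ against this travel time. Since $h(g)\le|g|$, we have $\|x_0\|_Z\ge|x_0|$, so lower bounds also hold relative to the Euclidean distance.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $n$, every set of frequencies satisfying Assumption 1 and every $\kappa\ge1$, there are $H>0$ with $\kappa(H)\le\kappa$ and $x_0\ne0$ such that the solution of (2) satisfies*
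$$
\frac{kT}{\|x_0\|_Z}\ge c\min\{e^{cn},\kappa^c\},\qquad \frac{\max_t|x(t)|}{|x_0|}\ge c\min\{e^{cn},\kappa^c\}. \tag{10}
$$
*For any fixed $Q^*$ and $\eta(0)$, and parameters far enough along the limit (3), every solution of the actual loop (1) has at least half this overshoot.*

*Proof.* Rescale time so that $\dot x\in-\partial\bar h(Hx)$. The first ratio in (10) becomes the settling time divided by the $\bar Z$-norm of the initial state. Below, $C$ denotes absolute constants. We will choose $B\ge2b$ large and then $\delta$ small, both independent of $n$, $m$ and the frequencies.

*Step 1: an unstable recurrence.* Let $\mathcal A$ be the companion matrix of
$$
w_r=-\sum_{l=1}^{2b}\rho_lw_{r-l},
$$
acting on $\mathbf w_r=(w_{r-2b+1},\dots,w_r)$. By (5), $\sum_l\rho_l\zeta^l$ has a root in $(0,1)$. Hence the spectral radius of $\mathcal A$ exceeds one. Fix $\mu>1$ below this radius and different from the modulus of every eigenvalue.

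Adapted norms on the spectral subspaces outside and inside the circle of radius $\mu$ give seminorms $U^\pm$ and numbers $\mu_-<\mu<\mu_+$ with
$$
U^+(\mathcal A\mathbf w)\ge\mu_+U^+(\mathbf w),\qquad U^-(\mathcal A\mathbf w)\le\mu_-U^-(\mathbf w),
$$
$$
\|\mathbf w\|_1\le U^+(\mathbf w)+U^-(\mathbf w)\le C\|\mathbf w\|_1 .
$$
Choose $\mathbf w_0$ with $U^+(\mathbf w_0)=1$ and $U^-(\mathbf w_0)=0$.

*Step 2: the map and the initial state.* Take $m\ge2b$ with $n\ge C_1m$, and the vectors of Lemma 3. Put $\varepsilon=\delta^4$ and start the clock at $t_0=2$. Define
$$
H=\sum_{i=1}^m\varepsilon^{2i}g_ig_i^\top+\varepsilon^{2m+2}I_n,\qquad x(t_0)=-\frac1{1-\delta}\sum_{-2b<r\le0}w_rp_r .
$$
Write $z_i=g_i^\top x$. By (4) and (7),
$$
\|x(t)\|_{\bar Z}\le t,\qquad |x(t)|\le4t,\qquad |z_i(t)|\le2t,\qquad|\dot z_i|\le2 .
$$
The function $V=(x^\top Hx)^{1/2}$ satisfies $\dot V=-\bar h(Hx)/V$ while $V>0$. Also $V(t_0)\le C\varepsilon t_0\le\varepsilon^{1/2}t_0$ for small $\delta$.

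For $1\le r\le m$, let $t_r$ be the first time $t\ge t_{r-1}$ at which $V(t)\le\varepsilon^{r+1/2}t$. Call $[t_{r-1},t_r]$ *stage $r$*, and set
$$
w_r=z_r(t_{r-1}),\qquad D_r=x(t_{r-1})-x(t_r).
$$
We will show that these $w_r$ nearly obey the recurrence of Step 1.

*Step 3: the duration of a stage.* We claim that
$$
t_r-t_{r-1}\le|w_r|+C\delta\,t_{r-1}. \tag{11}
$$
Inside stage $r$, put $\Lambda=-\varepsilon^{-r}\dot V$ and
$$
u_i=\varepsilon^i|z_i|/V\quad(i\le m),\qquad u_{m+1}=\varepsilon^{m+1}|x|/V,
$$
so that $\sum_iu_i^2=1$. Use $\bar h(Hx)\ge|p_j^\top Hx|$, together with (5), (6) and $|p_j|\le4$. This gives
$$
(1-\delta)u_j\le\varepsilon^{r-j}\Lambda+4\sum_{i>j}\varepsilon^{i-j}u_i\qquad(1\le j\le r).
$$
Taking the $\ell^2$ norm over $j<r$ yields $(\sum_{j<r}u_j^2)^{1/2}\le4\varepsilon\Lambda+16\varepsilon$. Since $V>\varepsilon^{r+1/2}t$ inside the stage, $\sum_{i>r}u_i\le8\sqrt\varepsilon$. Therefore
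$$
1\le u_r+4\delta^4\Lambda+24\delta^2,\qquad(1-\delta)u_r\le\Lambda+8\delta^4 .
$$
It follows that $\Lambda\ge1-C\delta$ throughout the stage. Moreover, if $\delta\le1/48$, then $\Lambda\ge\delta^{-3}/8$ whenever $u_r\le1-\delta$.

Initially $\varepsilon^{-r}V\le\delta^{-2}t_{r-1}$. So within time $8\delta t_{r-1}$, either the stage ends or $u_r>1-\delta$ at some instant. At such an instant,
$$
\varepsilon^{-r}V=\frac{|z_r|}{u_r}\le\frac{|w_r|+16\delta t_{r-1}}{1-\delta}.
$$
This quantity then decreases at rate at least $1-C\delta$ until the stage ends. Since $|w_r|\le2t_{r-1}$, (11) follows.

*Step 4: the displacement during a stage.* By (11) and $|z_r(t_r)|\le\delta^2t_r$,
$$
\|D_r\|_{\bar Z}\le|w_r|+C\delta t_{r-1},\qquad|g_r^\top D_r-w_r|\le C\delta t_{r-1}. \tag{12}
$$
Because $\psi\ne0$, the variable $W_0$ has no atom at zero. Hence $\mathbb E|W_0+\lambda W_l|=1+\lambda\rho_l+o(\lambda)$. Choose $\sigma=\pm1$ with $\sigma w_r=|w_r|$. For $1\le l\le\min\{B,m-r\}$, (7) and (12) give
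$$
\sigma(g_r+\lambda g_{r+l})^\top D_r\le(1+\delta)\big(1+\lambda\rho_l+o(\lambda)\big)\big(|w_r|+C\delta t_{r-1}\big).
$$
Subtract $\sigma g_r^\top D_r$ using (12), and take $\lambda=\pm\sqrt\delta$. We obtain
$$
|g_{r+l}^\top D_r-\rho_lw_r|\le\varrho\,t_{r-1},
$$
where $\varrho$ depends only on $B$ and $\delta$, and $\varrho\to0$ as $\delta\to0$ for fixed $B$.

Now $w_r=g_r^\top x(t_0)-\sum_{i=1}^{r-1}g_r^\top D_i$, and (6) gives $g_r^\top x(t_0)=-\sum_{i\le0}\rho_{r-i}w_i$. Apply the last estimate to the indices $i\ge r-B$. For older indices, $\rho_{r-i}=0$, and their total contribution is bounded using $|\dot z_r|\le2$. Thus
$$
w_r=-\sum_{l=1}^{2b}\rho_lw_{r-l}+e_r,\qquad|e_r|\le B\varrho\,t_{r-1}+2t_{r-B-1}, \tag{13}
$$
where the last term is absent if $r\le B+1$.

*Step 5: growth.* Put $U_r=U^+(\mathbf w_r)$ and $C_2=4\mu/(\mu-1)$. We prove by induction that
$$
U^-(\mathbf w_r)\le U_r,\qquad t_r\le C_2U_r,\qquad U_r\ge\mu U_{r-1}\ \ (r\ge1).
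$$
The first two statements hold for $r=0$. If all three hold before index $r$, then (13) gives
$$
|e_r|\le C_2(B\varrho+2\mu^{-B})U_{r-1}.
$$
Choose $B$ and then $\delta$ so that this error changes each seminorm by at most $\min\{\mu_+-\mu,\ \mu-\mu_-\}\,U_{r-1}$. Then $U_r\ge\mu U_{r-1}\ge U^-(\mathbf w_r)$. In particular $|w_r|\le2U_r$, so (11) yields
$$
t_r\le\Big(\frac{1+C\delta}{\mu}C_2+2\Big)U_r\le C_2U_r,
$$
provided $C\delta\le(\mu-1)/2$. This completes the induction.

Hence $U_m\ge\mu^m$, and $|w_r|\ge\mu^m/C$ for some $1\le r\le m$. At time $t_{r-1}$ the error has Euclidean norm at least $|w_r|/|g_r|$, and at least $|w_r|/2$ further time is needed to reach the origin. The initial state has Euclidean norm at most $8$ and $\bar Z$-norm at most $2$. Both ratios in (10) are therefore at least $\mu^m/C$.

Finally, $\kappa(H)\le C\varepsilon^{-2m}$. Take the largest $m$ with $C_1m\le n$ and $C\varepsilon^{-2m}\le\kappa$, which gives (10). If no such $m\ge2b$ exists, then $\min\{n,\ln\kappa\}$ is bounded by an absolute constant. In that case (10) holds for $H=I_n$ and small $c$, because both ratios are at least one. The statement about (1) follows from Proposition 1. $\square$

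The next estimate shows that the form of (10) cannot be improved. Its constants are not optimized.

**Theorem 2.** *Under Assumption 1, every solution of (2) with $x_0\ne0$ satisfies*
$$
\frac{kT}{\|x_0\|_Z}\le\min\big\{4^n-1,\ 6\,(n\kappa(H))^{1/4}\big\}.
$$
*If the sums $\omega_i'+\omega_j'$, $i\le j$, are distinct, the second term can be replaced by $8\kappa(H)^{1/4}$.*

*Proof.* Scale so that $k=\|x_0\|_Z=1$. Then $\|x(t)\|_Z\le1+t$. Put $V=(x^\top Hx)^{1/2}$ and $\Lambda=-\dot V=h(Hx)/V$. If $r_-|g|\le h(g)\le r_+|g|$ for all $g$, then
$$
\Lambda_-:=r_-\sqrt{\lambda_{\min}(H)}\le\Lambda\le r_+\sqrt{\lambda_{\max}(H)}=:\Lambda_+ .
$$
In particular, $T$ is finite.

From $V^2\le(1+t)h(Hx)$ we get $V\le(1+t)\Lambda$, and hence $V(t)\le V(0)/(1+t)\le\Lambda_+/(1+t)$. Thus $T\le t+\Lambda_+/((1+t)\Lambda_-)$ for every $t\ge0$. Minimizing over $t$ gives $T\le2\sqrt{r_+/r_-}\,\kappa(H)^{1/4}$. Lemma 1 allows $r_+/r_-=8\sqrt n$ in general, and $r_+/r_-=16$ for distinct sums.

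For the remaining bound, let $f=H^{1/2}x/V$, a unit vector. For $t<t'<T$,
$$
|f(t)^\top f(t')|\le(1+t)\Lambda(t')/V(t).
$$
So $(f(t)^\top f(t'))^2$ is at most one, and its integral over $t'\in(t,T)$ is at most $1+t$. Since $1/(1+t')$ is decreasing,
$$
\int_t^T(f(t)^\top f(t'))^2\frac{dt'}{1+t'}\le\int_t^{2t+1}\frac{dt'}{1+t'}=\ln2 .
$$
The matrix $\Sigma=\int_0^Tff^\top dt/(1+t)$ therefore has $\operatorname{tr}\Sigma=\ln(1+T)$ and $\operatorname{tr}\Sigma^2\le2\ln2\cdot\operatorname{tr}\Sigma$. The inequality $(\operatorname{tr}\Sigma)^2\le n\operatorname{tr}\Sigma^2$ gives $1+T\le4^n$. $\square$

## 3 Newton-based Unit Vector Extremum Seeking Control

### 3.1 Closed-loop and Average Systems

The Newton law of [3] normalizes $\Gamma\hat G$, where $\Gamma(t)$ is the Riccati estimate of $H^{-1}$. With the washout filter, it reads
$$
\dot x\in-k\,\mathrm{Sgn}(y-\eta)\,\frac{\Gamma s(\omega t)}{|\Gamma s(\omega t)|}. \tag{14}
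$$
Suppose that the estimate is exact, $\Gamma\equiv H^{-1}$, and put $g=Hx$. The proof of Proposition 1 applies to the equation for $g$, with $\hat s$ replaced by the bounded function $s/|H^{-1}s|$ and $x^\top Hx$ replaced by $|g|^2$. The average system is
$$
\dot g\in-k\,\partial h_{\rm N}(g),\qquad h_{\rm N}(g)=\Big\langle\frac{|g^\top s|}{|H^{-1}s|}\Big\rangle. \tag{15}
$$

### 3.2 Settling-Time Analysis

**Theorem 3.** *Let $n\ge2$ and let Assumption 1 hold.*

*(a) System (15) always settles within time $2n\kappa(H)|x_0|/k$. For $H=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa\ge1$ and $x_0$ on the first axis, it needs time at least*
$$
\frac{\kappa}{1+\ln\kappa}\,\frac{|x_0|}{k}.
$$

*(b) For the same $H$, suppose that $\|\Gamma(t)-H^{-1}\|\le1/(2\kappa)$ on $[t_1,t_2]$. Then for all $a$ and $\omega$, with or without the washout filter, every solution of (14) satisfies*
$$
|x_1(t_2)-x_1(t_1)|\le3k\,\frac{2+\ln\kappa}{\kappa}\Big(t_2-t_1+\frac{2\pi}{\omega}\Big).
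$$

*Proof.* By Lemma 1, $h_{\rm N}(g)\ge\lambda_{\min}(H)|g|/(2n)$. Since $\frac d{dt}|g|=-kh_{\rm N}(g)/|g|$, the upper bound follows.

For the diagonal Hessian, $|H^{-1}s|\ge\max\{|s_1|/\kappa,|s_2|\}$. Using $\sin(\pi u/2)\ge u$ on $[0,1]$,
$$
\Big\langle\frac{|s_1|}{\kappa|H^{-1}s|}\Big\rangle\le\Big\langle\min\Big\{1,\frac1{\kappa|s_2|}\Big\}\Big\rangle\le\int_0^1\min\Big\{1,\frac1{\kappa u}\Big\}du=\frac{1+\ln\kappa}{\kappa}. \tag{16}
$$
In (15), $|\dot x_1|=|\dot g_1|/\kappa$ is at most $k$ times the left side of (16). This proves (a).

Under the hypothesis of (b), $|\Gamma s|\ge|H^{-1}s|/2$ and $|(\Gamma s)_1|\le3|s|/(2\kappa)$. Also $|s|\le|s_1|+|H^{-1}s|$. Whatever the sign in (14),
$$
|\dot x_1|\le3k\Big(\frac{|s_1|}{\kappa|H^{-1}s|}+\frac1\kappa\Big).
$$
Cover $[t_1,t_2]$ by whole dither periods and apply (16). $\square$

## 4 Comparison of the Two Laws

The table lists worst-case normalized settling times under Assumption 1, for $n\ge2$ and $\kappa\ge2$. The correct gradient average is normalized by $\|x_0\|_Z/k$, and the other entries by $|x_0|/k$.

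| Law | Average used in [3] | Correct average, lower bound | Correct average, upper bound |
|---|---|---|---|
| Gradient | order $\min\{\sqrt n,\sqrt{\log\kappa}\}$ [6] | $c\min\{e^{cn},\kappa^c\}$ | $\min\{4^n-1,\ 6(n\kappa)^{1/4}\}$ |
| Newton, $\Gamma=H^{-1}$ | $1$ | $\kappa/(1+\ln\kappa)$ | $2n\kappa$ |

The constant $c$ produced by our proof is very small. Theorem 1 therefore rules out general estimates but does not predict large overshoots with few inputs.

The loss in the Newton law is visible in the plane. Take $n=2$ and the frequency ratio $7:5$ of [3]. Lemma 1 and Theorem 2 show that the gradient average settles within $60|x_0|/k$ for every positive definite Hessian. For $H=\operatorname{diag}(10^4,1)$ and $x_0$ on the first axis, the Newton average needs more than $979|x_0|/k$.

## 5 Conclusions

We have studied washout-filtered unit vector ESC on quadratic maps, with one sinusoid per input, equal amplitudes and a scalar gain. The gradient average settles in finite time, but no choice of frequencies gives it the transient behavior of the Euclidean unit vector flow. For frequencies with distinct pairwise sums, its worst normalized settling time is $\exp(\Theta(\min\{n,\ln\kappa\}))$ when $n$ and $\kappa$ are large. In fixed dimension, the ranking proposed in [3] is reversed for this loop: the gradient law has a Hessian-independent bound and the Newton law does not.

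The exact power of $\kappa$ for the gradient law remains open, as do unequal amplitudes and non-scalar gains. Since Lemma 2 has no Gaussian analogue, it would also be useful to know how many tones per channel are needed to recover a Hessian-independent bound that is polynomial in $n$.
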